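# A Sharp Local Lemma for Stochastic Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic control barrier functions (SCBFs) are often enforced several at a time, because there are several safety constraints or because one constraint has high relative degree. For the latter case, Wang, Meng, Smith and Liu proposed to multiply the individual safety probabilities. We study when such a product is valid and what must replace it. We consider $m$ bounded barrier functions of a controlled diffusion, each satisfying a barrier inequality with a linear rate. We ask for the worst-case probability that all of them stay positive, given only their individual guarantees and lower bounds on the instantaneous correlations of their noise. If negative correlation is confined to the edges of a graph, the worst case is exactly Shearer's bound from the Lovász local lemma, although the hypotheses of that lemma can fail. If every correlation is at least $-\rho$ and a fixed total risk is shared equally, then as $m\to\infty$ the worst case approaches the product bound when $\rho\sqrt{\log m}\to0$ and the union bound when $\rho\sqrt{\log m}\to\infty$. Sharpness is shown by smooth systems on compact state spaces. When the rates are positive, these examples come from a single constraint of relative degree $m$.

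## I. INTRODUCTION

A safety-critical controller usually has to respect many conditions at once. Control barrier functions turn each condition into a linear constraint on the input, and a quadratic program enforces the constraints together [1]. Several barrier functions also arise from a single condition of high relative degree, for which the authors of [12] and [20] construct a chain of functions and keep all of them nonnegative. For deterministic systems, the individual guarantees combine at no cost as long as the program is feasible.

Under Brownian noise, a bounded barrier function only certifies a probability of safety [9], [13], [14]. Almost-sure guarantees for zeroing barrier functions, including high-order ones, were claimed in [3], and the underlying theorem was refuted in [17]. Necessary and sufficient barrier conditions for finite-horizon verification of a given system appear in [21]. For combining certificates that are already given, the standard tool is the union bound, which is void once the individual risks add up to one. The authors in [19] introduced high-order SCBFs $b_j=\mathcal A^jh$ and stated that the safety probability is at least $\prod_j b_j(\xi)/c_j$, where $\xi$ is the initial state and $c_j=\sup b_j$. The same bound is used in [18]. It would always give a positive guarantee. However, its proof applies a martingale inequality after conditioning on the whole future of another barrier function, and such conditioning changes the drift when the two functions share noise.

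In combinatorics, the range between the product and the union bound is described by the Lovász local lemma [5], its lopsided version [6], and Shearer's optimal form [15], [16]. These results constrain the probability of each bad event conditioned on whole groups of other events. Such information is rarely available under feedback, because the controller may couple all parts of the system. What can be read from the model is the instantaneous correlation of the noise acting on two barrier functions, which does not depend on the controller.

### A. Contributions

We quantify what this pairwise, instantaneous information guarantees. Let $p_j$ be the probability certified by the $j$th of $m$ bounded barrier functions, and let $q_j=1-p_j$. The worst case below is that of the probability that all $m$ functions stay positive, taken over all systems with the given data. Our main contributions are the following.

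- If negative correlation occurs only on the edges of a graph, the worst case equals the alternating independence polynomial at $q$ inside Shearer's region, and is zero outside it (Theorem III.4). The product and union bounds are the cases of the empty and complete graphs.
- If all correlations are at least $-\rho$ and $q_j=\mu/m$, the worst case passes from the product bound to the union bound at $\rho\asymp1/\sqrt{\log m}$. We give explicit estimates on both sides (Theorem III.7).
- We show that these results cannot be improved for high-order SCBFs with positive rates (Proposition III.2). For the zero-rate chains of [19] on an infinite horizon, the correlation condition that justifies the product can never hold (Corollary III.10).

To our knowledge, Theorems III.4 and III.7 are new. The closest argument is that of Harvey, Srivastava and Vondrák [8], who prove Shearer's lemma for events determined by independent variables by using the independence polynomial as a pessimistic estimator. We use the same polynomial as a Lyapunov function, in a setting with no such variables. We also record an exact Gaussian formula for weak coupling (Proposition III.8). Its key computation is borrowed from the proofs of Borell's inequality [2] and its multivariate version in [10], [11].

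### Notation

We write $V=\{0,\dots,m-1\}$ and $x^+=\max(x,0)$. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $e_j$ is the $j$th unit vector. The standard normal distribution function and density are $\Phi$ and $\varphi$. In a graph on $V$, the set $\mathcal N_i$ consists of $i$ and its neighbors.

## II. PRELIMINARY AND PROBLEM DEFINITION

### A. System Description

Consider a process in a state space $\mathcal X\subseteq\mathbb R^n$ that solves
$$dX_t=(f(X_t)+g(X_t)u_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=\xi. \tag{1}$$
Here $W$ is a multidimensional Brownian motion, and $u$ is progressively measurable with values in a compact set $\mathcal U$. The maps $f,g,\sigma$ are locally Lipschitz with linear growth. The generator is
$$\mathcal Ab=\nabla b^T(f+gu)+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla^2b).$$

### B. Barrier Families and Noise Correlation

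**Definition II.1 (Barrier family).** Let $b_j$, $j\in V$, be $C^2$ functions, let $k_j\ge0$, and put
$$\mathcal D=\{x\in\mathcal X: b_j(x)>0\text{ for all }j\}.$$
The $b_j$ form a *barrier family with rates $k_j$* if $c_j:=\sup_{\mathcal D}b_j<\infty$ and
$$\upsilon(x)=\{u\in\mathcal U:\ \mathcal Ab_j(x)+k_jb_j(x)\ge0\text{ for all }j\}$$
is nonempty for every $x\in\mathcal D$. A control signal *conforms* if $u_t\in\upsilon(X_t)$ whenever $X_t\in\mathcal D$.

**Definition II.2 (High-order SCBF).** A barrier family is a *high-order SCBF of relative degree $m$* for $h=b_0$ if the input appears in $\mathcal Ab_j$ only for $j=m-1$, and
$$b_{j+1}=\mathcal Ab_j+k_jb_j,\qquad 0\le j\le m-2.$$

In this case only the last inequality restricts the input, and $\mathcal D$ lies in the safe set $\mathcal C=\{h\ge0\}$. The chain of [19] has $k=0$. Positive rates give the stochastic version of the chains in [12], [20].

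**Definition II.3 (Correlation bound).** Let $R$ be a symmetric $m\times m$ matrix with zero diagonal and entries in $[0,1]$. Put $\Gamma_{ij}=\nabla b_i^T\sigma\sigma^T\nabla b_j$. The family *obeys $R$* if
$$\Gamma_{ij}(x)\ge-R_{ij}\sqrt{\Gamma_{ii}(x)\Gamma_{jj}(x)},\qquad x\in\mathcal D,\ i\ne j. \tag{2}$$

We write $R_G$ for the adjacency matrix of a graph $G$. Obeying $R_G$ means $\Gamma_{ij}\ge0$ for nonadjacent pairs, with no restriction on adjacent pairs. We write $R_\rho$ when all off-diagonal entries equal $\rho$.

### C. Problem Definition

For $\xi\in\mathcal D$ and a horizon $T>0$, set
$$\tau=\inf\{t:X_t\notin\mathcal D\},\qquad p_j=e^{-k_jT}\frac{b_j(\xi)}{c_j},\qquad q_j=1-p_j.$$
For $m=1$, the classical guarantee is $\mathbb P[\tau>T]\ge p_0$ [9].

**Problem II.4.** Fix $R$, $k$, $T$, and $p\in(0,1)^m$ with $p_j\le e^{-k_jT}$. Determine
$$P^*(R,p)=\inf\mathbb P[\tau>T].$$
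The infimum is over all systems (1), barrier families with rates $k$ that obey $R$, initial states with the given $p$, and conforming signals.

Thus $P^*$ is the best guarantee that any theorem can draw from these data. Our bounds depend on $k$ and $T$ only through $p$. We prove them for finite $T$. When $k=0$, they also hold for the event $\{\tau=\infty\}$: lower bounds pass to the limit $T\to\infty$, and upper bounds follow from $T=1$.

## III. WORST-CASE SAFETY PROBABILITY OF BARRIER FAMILIES

### A. A Motivating Example

Consider the lateral motion of a steered vehicle,
$$dx=w\,dt+dW,\qquad d\theta=u\,dt,\qquad w=\tfrac15\sin\theta,\qquad |u|\le1.$$
Let $h=(1-x^2)(2-x^2)$ near $[-1,1]$. Continue $h$ smoothly so that it is negative for $|x|>1$ and constant for large $|x|$. With $u=0$ and $|x|\le1$,
$$\mathcal A^2h=6+24wx+w^2(12x^2-6)\ge6-\tfrac{24}5-\tfrac6{25}>0.$$
So the second-order SCBF constraint is feasible on the whole safe set. At $\xi=(0.8,0)$ both $h$ and $\mathcal Ah$ are positive, and both functions are bounded. The product in [19, Theorem III.10] is therefore positive.

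However, the drift of $x$ is bounded, so the vehicle leaves $[-1,1]$ almost surely under every control. Enforcing the constraint on the safe set is thus not enough for the product bound.

### B. From Barrier Functions to Martingales and Back

All our lower bounds use the following reduction.

**Lemma III.1.** *Let a barrier family obey $R$ and let $u$ conform. For $t\le T$, put*
$$Y_j(t)=e^{-k_j(T-t\wedge\tau)}\,b_j(X_{t\wedge\tau})/c_j.$$
*Then $Y$ is a continuous Itô process in $[0,1]^m$ with nonnegative drift and $Y(0)=p$. If $d\langle Y_i,Y_j\rangle=\gamma_{ij}\,dt$ and $a_i=\sqrt{\gamma_{ii}}$, then $\gamma_{ij}\ge-R_{ij}a_ia_j$ for $i\ne j$. Moreover,*
$$\mathbb P[\tau>T]\ge\mathbb E\min_jY_j(T). \tag{3}$$

*Proof.* Before $\tau$, the drift of $Y_j$ is a positive multiple of $\mathcal Ab_j+k_jb_j$, and (2) is preserved by positive rescaling of coordinates. After $\tau$, the process is constant and one coordinate is zero. ∎

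For upper bounds we go in the other direction. Let $\Lambda_R$ be the set of positive semidefinite matrices $\gamma$ with $|\gamma_{ij}|\le R_{ij}\sqrt{\gamma_{ii}\gamma_{jj}}$ for $i\ne j$. It is a closed convex cone, because the geometric mean is concave. An *$R$-martingale* is a continuous martingale with a deterministic initial value whose covariation density is bounded and lies in $\Lambda_R$.

We use Gyöngy's theorem [7] in the following form. Let $\tilde M$ be a continuous martingale with a deterministic initial value and a bounded, uniformly positive definite covariation density $\tilde\gamma_t$. Put $\hat\gamma(t,y)=\mathbb E[\tilde\gamma_t\mid\tilde M_t=y]$. Then $dN=\hat\gamma^{1/2}(t,N)\,dW$ has a weak solution such that $N_t$ and $\tilde M_t$ have the same law for every $t$.

**Proposition III.2 (Realization).** *Let $M$ be an $R$-martingale on a finite interval $[0,\bar t]$, with values in $[0,1]^m$ and $M(0)\ge p$. Then*
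$$P^*(R,p)\le v:=\mathbb E\prod_jM_j(\bar t).$$
*This remains true if the infimum is restricted to smooth systems on compact state spaces, linear $b_j$, and $u\equiv0$. If all $k_j>0$, it can be further restricted to high-order SCBFs of relative degree $m$.*

*Proof.* Fix $\varepsilon>0$.

*Step 1: turning small values into exits.* Multiplying $M_j$ by $p_j/M_j(0)\le1$ does not increase $v$, so assume $M(0)=p$. For small $\delta>0$, replace $M$ by $p+(1-\delta)(M-p)$. Its coordinates now lie in $[0,1-\delta']$, where $\delta'=\delta\min_jq_j$.

After time $\bar t$, continue the coordinates as independent Brownian motions, each stopped at $-\delta'$ or $1-\delta'$. Given the past, all of them end at the upper value with probability $\prod_j(M_j(\bar t)+\delta')$. Take $\delta$ small, run this phase for a long finite time, and rescale and shift time. We obtain an $R$-martingale $(M_t)_{t\le1}$ that equals $p$ on $[0,1/2]$, stays in $\mathcal B=[-\delta',1-\delta']^m$, and satisfies
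$$\mathbb P[M_1\ge0]<v+\varepsilon.$$

*Step 2: a smooth Markov version.* Let $\gamma_t$ be the covariation density of $M$. Let $B$ be an independent $m$-dimensional Brownian motion, and put $\tilde M=M+\kappa B$ with $\kappa>0$. Then
$$\hat\gamma(t,y)=\kappa^2I+\frac{\mathbb E\big[\gamma_t\,e^{-|y-M_t|^2/(2\kappa^2t)}\big]}{\mathbb E\big[e^{-|y-M_t|^2/(2\kappa^2t)}\big]}.$$
This matrix is bounded, is at least $\kappa^2I$, and lies in $\Lambda_R$ by convexity. It is constant for $t<1/2$. For $t\ge1/2$, its $y$-derivative is the covariance of the bounded variables $\gamma_t$ and $M_t/(\kappa^2t)$ under a reweighted probability. Hence $\hat\gamma^{1/2}$ is Lipschitz in $y$, uniformly in $t$. The equation for $N$ therefore has a unique solution from $p$, and $N_1$ has the law of $M_1+\kappa B_1$.

Fix a compact neighborhood $\mathcal B'\subset(-1,1)^m$ of $\mathcal B$. The process $\operatorname{dist}(N_t,\mathcal B)$ is a submartingale with terminal mean at most $\kappa\sqrt m$. By Doob's inequality, $N$ leaves $\mathcal B'$ with probability less than $\varepsilon$ when $\kappa$ is small. Since the orthant is closed, small $\kappa$ also gives $\mathbb P[N_1\ge0]<v+\varepsilon$.

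Multiply the coefficient by a smooth scalar cutoff that equals one on $\mathcal B'$ and is supported in $(-1,1)^m$. This changes the last probability by less than $\varepsilon$. Finally, extend $\hat\gamma$ by $\kappa^2I$ outside $0\le t\le1$, mollify it in $(t,y)$ before taking the square root, and apply a smooth scalar cutoff near $t=0$ and $t=1$. These operations preserve $\Lambda_R$. The resulting coefficients are uniformly bounded, uniformly Lipschitz in $y$, and convergent for almost every $t$ and all $y$. By Gronwall's inequality, the solutions converge in $L^2$.

We thus obtain a smooth matrix field $s$, compactly supported in $(0,1)\times(-1,1)^m$, with $ss^T\in\Lambda_R$ and
$$dN=s(t,N)\,dW,\qquad N_0=p,\qquad \mathbb P[N_1\ge0]<v+2\varepsilon. \tag{4}$$

*Step 3: the control system.* Take the state $(y,\theta)\in\mathcal X=[-1,1]^m\times[0,T+1]$ and $\mathcal U=[-1,1]$. The clock $\theta$ starts at zero and follows a smooth nonnegative vector field that equals one on $[0,T]$ and vanishes at $T+1$. For $0<\ell<T/2$ and $0\le\eta\le\min_jk_j$, let
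$$dy_j=(-k_jy_j+\eta y_{j+1})\,dt+\ell^{-1/2}s_j\Big(\frac{\theta-T+2\ell}{\ell},\,y\Big)dW,\qquad y_m:=u, \tag{5}$$
where $s_j$ is the $j$th row of $s$ and $y_j(0)=e^{k_jT}p_j$. The noise vanishes near the faces of the cube, and the drift does not point outward there. So $\mathcal X$ is invariant under every control.

If some $k_j=0$, take $\eta=0$ and $b_j=y_j$, so that $\mathcal Ab_j+k_jb_j=0$. Otherwise take $\eta>0$ and $b_j=\eta^jy_j$. Then $\mathcal Ab_j+k_jb_j$ equals $b_{j+1}$ for $j<m-1$ and $\eta^mu$ for $j=m-1$, so the family is a high-order SCBF. In both cases it obeys $R$, has the prescribed $p$, and $u\equiv0$ conforms.

Under $u\equiv0$, the process $t\mapsto y(T-2\ell+\ell t)$ starts at $p+O(\ell+\eta)$ and solves the equation in (4) with an added drift of size $O(\ell)$. Hence $y(T-\ell)\to N_1$ in law as $\ell,\eta\to0$. For small $\ell$ and $\eta$,
$$\mathbb P[\tau>T]\le\mathbb P[y(T-\ell)\ge0]<v+2\varepsilon.\qquad∎$$

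### C. A Local Lemma for Barrier Functions

Let $G$ be a graph on $V$. For $S\subseteq V$, define
$$Z_S(q)=\sum_{\substack{I\subseteq S\\ I\text{ independent in }G}}(-1)^{|I|}\prod_{i\in I}q_i,\qquad Z=Z_V.$$
Shearer's region is
$$\mathcal S_G=\{q\ge0:\ Z_S(q)>0\text{ for all }S\subseteq V\}.$$
The following facts are standard [15], [16].

**Lemma III.3.**

1. *On $\mathcal S_G$, we have $0<Z\le Z_S\le1$ for all $S$. In particular, $Z\le\min_j(1-q_j)$.*
2. *If a continuous path in $[0,\infty)^m$ starts in $\mathcal S_G$, then $Z=0$ at its first exit from $\mathcal S_G$.*
3. *We have $\partial_iZ=-Z_{V\setminus\mathcal N_i}$. The derivative $\partial_i\partial_jZ$ is zero if $j\in\mathcal N_i$, and is $Z_{V\setminus(\mathcal N_i\cup\mathcal N_j)}$ otherwise.*

*Proof.* Separating the independent sets that contain $i\in S$ gives
$$Z_S=Z_{S\setminus\{i\}}-q_iZ_{S\setminus\mathcal N_i}. \tag{6}$$
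This proves item 3. It also shows that $Z_S$ is nonincreasing in $S$ wherever all $Z_S$ are nonnegative, which proves item 1. At a first exit, all $Z_S$ are nonnegative and one vanishes, so $Z=0$. ∎

**Theorem III.4.** *For every graph $G$,*
$$P^*(R_G,p)=\begin{cases}Z(q),&q\in\mathcal S_G,\\[2pt]0,&q\notin\mathcal S_G.\end{cases}$$

*Proof. Lower bound.* Let $q\in\mathcal S_G$. Take $Y$ from Lemma III.1, put $Q=\mathbf 1-Y$, and let $\zeta$ be the first exit of $Q$ from $\mathcal S_G$. By Itô's formula and Lemma III.3,
$$dZ(Q)=\sum_iZ_{V\setminus\mathcal N_i}(Q)\,dY_i+\frac12\sum_i\sum_{j\notin\mathcal N_i}Z_{V\setminus(\mathcal N_i\cup\mathcal N_j)}(Q)\,\gamma_{ij}\,dt.$$
Only covariations of nonadjacent pairs appear, and these are nonnegative. Before $\zeta$, all the coefficients are positive. Hence $Z(Q(t\wedge\zeta))$ is a bounded submartingale. It is at most $\min_jY_j(t)$ for $t<\zeta$, and it is zero for $t\ge\zeta$. Therefore
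$$\mathbb E\min_jY_j(t)\ge Z(q),\qquad t\le T, \tag{7}$$
and (3) gives the bound.

*Upper bound for $q\in\mathcal S_G$.* We construct a martingale that stays on a level set of $Z$. As in pivotal sampling [4], it trades one coordinate against another until one of them vanishes. Give each edge an independent Brownian motion $W^{ij}$, and solve
$$dQ=\sum_{\substack{\{i,j\}\text{ an edge}\\ i<j}}Q_iQ_j\big(\partial_jZ(Q)\,e_i-\partial_iZ(Q)\,e_j\big)\,dW^{ij},\qquad Q(0)=q. \tag{8}$$
The coefficients are polynomials, so there is a unique solution up to a possible explosion. Each $Q_i$ stays positive, because its coefficients contain the factor $Q_i$.

Every vector field in (8) is orthogonal to $\nabla Z$. It also moves only two adjacent coordinates, in which $Z$ is jointly affine by Lemma III.3. Both terms in Itô's formula therefore vanish, and
$$Z(Q(t))\equiv Z(q)>0.$$
By Lemma III.3, $Q$ never leaves $\mathcal S_G\subseteq[0,1)^m$. So it is a bounded martingale defined for all time. It has a limit $Q(\infty)$ and finite total quadratic variation.

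For each edge $\{i,j\}$, we have $|\partial_jZ(Q)|\ge Z(q)$, and hence
$$d\langle Q_i\rangle\ge Z(q)^2Q_i^2Q_j^2\,dt.$$
It follows that $Q_i(\infty)Q_j(\infty)=0$. The support of $Q(\infty)$ is thus an independent set, so almost surely
$$\prod_j(1-Q_j(\infty))=Z(Q(\infty))=Z(q).$$
Nonadjacent coordinates share no Brownian motion, so $\mathbf 1-Q$ is an $R_G$-martingale. Apply Proposition III.2 and let $\bar t\to\infty$.

*Upper bound for $q\notin\mathcal S_G$.* Let $\lambda^*\in(0,1]$ be the first $\lambda$ with $\lambda q\notin\mathcal S_G$. For $0<\lambda<\lambda^*$, start (8) at $\lambda q$. Since $\mathbf 1-\lambda q\ge p$, Proposition III.2 gives $P^*(R_G,p)\le Z(\lambda q)$. This tends to zero as $\lambda\uparrow\lambda^*$, by Lemma III.3. ∎

**Corollary III.5.**

1. *For every $R$, $\ (1-\sum_jq_j)^+\le P^*(R,p)\le\prod_jp_j$. The second inequality is an equality if and only if $R=0$.*
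2. *If $G$ has maximum degree $\Delta\ge1$ and $e(\Delta+1)q_j\le1$ for all $j$, then $P^*(R_G,p)\ge\prod_j(1-eq_j)$.*

*Proof.* The function $P^*$ is nonincreasing in the entries of $R$. The complete and empty graphs therefore give the inequalities in item 1, with equality on the right for $R=0$. If $R_{ij}>0$, move $M_i,M_j$ from $p_i,p_j$ as Brownian motions with correlation $-R_{ij}$, until time one or until either reaches $\{0,1\}$. Keep the other coordinates fixed. Then $\mathbb E[M_iM_j]<p_ip_j$ at the end, and Proposition III.2 applies.

For item 2, we use the usual local lemma induction on $|S|$ to show that $Z_S\ge(1-eq_i)Z_{S\setminus\{i\}}>0$. Removing the neighbors of $i$ one at a time gives
$$Z_{S\setminus\mathcal N_i}\le(1+1/\Delta)^\Delta Z_{S\setminus\{i\}}\le eZ_{S\setminus\{i\}},$$
and (6) completes the step. ∎

For $\Delta\ge2$, Shearer [16] showed that $(\Delta-1)^{\Delta-1}/\Delta^\Delta$ is the supremum of those $\bar q$ for which $\bar q\mathbf 1\in\mathcal S_G$ on all graphs of maximum degree at most $\Delta$. By Theorem III.4, this is also the exact threshold on the risk per barrier function for a positive guarantee on all such graphs.

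**Remark III.6.** The hypotheses of the classical local lemma can fail under (2). Take three martingales that start at $3/4$ and are absorbed in $\{0,1\}$, with the single edge $\{1,2\}$. Run $Y_0$ first. If it ends at zero, run $Y_1=Y_2$, and otherwise run them independently. Then $Y_0$ has zero covariation with both. Yet the probability that $Y_0$ fails, given that neither of the others does, is $4/13>1/4$. This violates even the lopsided hypothesis.

Continuity of paths is essential. A jump from $(\frac12,\frac12,\frac12)$ to a uniformly chosen point among $(0,0,0)$, $(0,1,1)$, $(1,0,1)$, $(1,1,0)$ has centered, pairwise independent coordinates. It always produces a failure, although the product bound is $1/8$.

### D. Weakly Correlated Barrier Functions

We now allow every pair to be negatively correlated, but only slightly.

**Theorem III.7.** *Let $0<\rho\le1$, $\mu=\sum_jq_j$, and $\nu=\mu^2/\sum_jq_j^2$.*

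1. *If $\delta:=\rho\sqrt{\log(m+1)}\le1/2$, then*
$$P^*(R_\rho,p)\ge\prod_jp_j-16\,\mu\,\delta\sqrt{\log(1+1/\delta)}.$$
2. *In all cases,*
$$P^*(R_\rho,p)\le(1-\mu)^++2\,\nu^{-\rho^2/10}.$$

*In particular, let $q_j=\mu/m$ with $\mu>0$ fixed, and let $m\to\infty$. Then*
$$P^*(R_\rho,p)\longrightarrow\begin{cases}e^{-\mu},&\text{if }\rho^2\log m\to0,\\[2pt](1-\mu)^+,&\text{if }\rho^2\log m\to\infty.\end{cases}$$

*Proof of item 1.* Take $Y$ from Lemma III.1 and put $Q=\mathbf 1-Y$. We first bound the quadratic variation spent at each level of risk. For a continuous $w\ge0$ on $[0,1]$, let $\psi(x)=\int_0^x\int_y^1w(r)\,dr\,dy$. Then $\psi\ge0$, $\psi'\ge0$, $\psi''=-w$, and $\psi(q_j)\le q_j\int_0^1w$. Since $Q_j$ has nonpositive drift, Itô's formula and localization give
$$\mathbb E\int_0^T\sum_jw(Q_j)\,a_j^2\,dt\le2\mu\int_0^1w. \tag{9}$$
By monotone convergence, (9) also holds for the indicator of $[0,\delta)$.

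Put $F=\prod_jY_j$ and $F_{ij}=\prod_{l\ne i,j}Y_l$. Then
$$\mathbb EF(T)\ge\prod_jp_j+\mathbb E\int_0^T\frac12\sum_{i\ne j}F_{ij}\gamma_{ij}\,dt, \tag{10}$$
where integrability follows from (9) with $w=1$. At each time, let $A=\{j:Q_j<\delta\}$.

For pairs inside $A$, we use only that $\gamma$ is positive semidefinite. Since $F\le Y_i$ and $Y_i\ge1/2$ for $i\in A$,
$$\frac12\sum_{\substack{i,j\in A\\i\ne j}}F_{ij}\gamma_{ij}=\frac F2\sum_{\substack{i,j\in A\\i\ne j}}\frac{\gamma_{ij}}{Y_iY_j}\ge-\frac F2\sum_{i\in A}\frac{a_i^2}{Y_i^2}\ge-\sum_{i\in A}a_i^2.$$
By (9), these pairs contribute at least $-2\mu\delta$ to (10).

For the remaining pairs, let $\bar Q=\sum_jQ_j$, so that $F_{ij}\le e^{2-\bar Q}$. Their contribution to the integrand is at least
$$-\rho\,e^{2-\bar Q}\Big(\sum_{i\notin A}a_i\Big)\Big(\sum_ja_j\Big). \tag{11}$$
Write $H_\alpha=\sum_ja_j^2/(Q_j+\alpha)$. The Cauchy–Schwarz inequality gives
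$$\Big(\sum_{i\notin A}a_i\Big)^2\le2\bar QH_\delta,\qquad\Big(\sum_ja_j\Big)^2\le(\bar Q+1)H_{1/m}.$$
Also,
$$e^{2-\bar Q}\sqrt{2\bar Q(\bar Q+1)}\le\sqrt2\,e^{2-\bar Q}\big(\bar Q+\tfrac12\big)\le\sqrt2\,e^{3/2}<7.$$
So (11) is at least $-7\rho\sqrt{H_\delta H_{1/m}}$. By (9), $\mathbb E\int_0^TH_\alpha\,dt\le2\mu\log(1+1/\alpha)$. A second use of Cauchy–Schwarz shows that these pairs contribute at least $-14\mu\delta\sqrt{\log(1+1/\delta)}$ to (10). Since $\log(1+1/\delta)>1$ and $F\le\min_jY_j$, item 1 follows from (3).

*Proof of item 2.* We may assume $m\ge2$. The aim is to gather almost all the risk in one coordinate while keeping its total almost constant. Let $\beta=\sqrt{\rho^{-2}-1}$, let $B,B^0,\dots,B^{m-1}$ be independent Brownian motions, and define
$$\mathcal E_j(t)=\frac{q_j}\mu\exp\Big(-B_t-\beta B^j_t-\frac t{2\rho^2}\Big),\qquad d\mathcal E_j=-\mathcal E_j\,(dB+\beta\,dB^j).$$

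We construct a nonnegative process $\pi$ with one *active* index $\iota$, which is initially $0$.

- For $j>\iota$, set $\pi_j=\mathcal E_j$.
- The active coordinate continues from its current value, initially $\mathcal E_0(0)$, according to $d\pi_\iota=D\,dB$, where $D=\sum_{j>\iota}\mathcal E_j$.
- When the active coordinate reaches zero, it stays there and the next index becomes active.

If the last index becomes active, then $D=0$ and the process stops moving. The active coordinate has correlation $-\rho$ with each later coordinate. Two later coordinates have correlation $\rho^2$, and earlier coordinates are constant. So the covariation density lies in $\Lambda_{R_\rho}$.

The total $\Pi=\sum_j\pi_j=\pi_\iota+D$ starts at one, and the common noise cancels in it:
$$d\Pi=-\beta\sum_{j>\iota}\mathcal E_j\,dB^j.$$
Since $\sum_j\mathbb E\,\mathcal E_j(t)^2=\nu^{-1}e^{t/\rho^2}$ and $\beta^2\rho^2\le1$,
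$$\mathbb E(\Pi(t)-1)^2\le\nu^{-1}e^{t/\rho^2}. \tag{12}$$
Next, $D(t)\le\sum_j\mathcal E_j(t)$, and this sum is $e^{-B_t-t/2}$ times an independent variable of mean one. Hence
$$\mathbb E\sqrt{D(t)}\le\mathbb E\,e^{-B_t/2-t/4}=e^{-t/8}. \tag{13}$$

Let $\zeta$ be the first time at which $\max_j\pi_j=1$, and put
$$M(t)=\mathbf 1-\min(\mu,1)\,\pi(t\wedge\zeta).$$
This is an $R_\rho$-martingale in $[0,1]^m$ with $M(0)\ge p$. Bounding the product by its smallest factor gives
$$\prod_jM_j(t)\le(1-\mu)^++\big(1-\max_j\pi_j(t\wedge\zeta)\big).$$
The last term is zero for $t\ge\zeta$. For $t<\zeta$, it is at most
$$\min\{1,\ 1-\Pi+D\}\le|1-\Pi|+\sqrt D.$$
Take $\bar t=\frac45\rho^2\log\nu$. By (12) and (13), the mean of this term at time $\bar t$ is at most $\nu^{-1/10}+\nu^{-\rho^2/10}$. Proposition III.2 now proves item 2.

For equal risks, $\nu=m$ and $\prod_jp_j\to e^{-\mu}$. The two limits follow from items 1 and 2 together with Corollary III.5. ∎

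Thus no fixed tolerance $\rho>0$, however small, improves on the union bound in this limit. The examples even satisfy the two-sided bound $|\Gamma_{ij}|\le\rho\sqrt{\Gamma_{ii}\Gamma_{jj}}$.

An attraction of the product bound is that it is positive for every $p$. The next result identifies the correlation bounds that have this property. Let $\lambda(R)$ be the largest eigenvalue of $R$.

**Proposition III.8.** *If $\lambda(R)<1$, then*
$$P^*(R,p)=K\big(\Phi^{-1}(p_0),\dots,\Phi^{-1}(p_{m-1})\big)>0,$$
*where $K$ is the distribution function of a centered Gaussian vector with covariance $I-R$. If $\lambda(R)\ge1$, then $P^*(R,p)=0$ whenever all $p_j\le1/2$.*

*Proof.* Let $\lambda(R)<1$. Put $J(y)=K(z)$, where $z_j=\Phi^{-1}(y_j)$. This function is increasing, extends continuously to $[0,1]^m$, and satisfies $J(y)\le\min_jy_j$.

We compute its Hessian as in [10], [11], with subscripts on $J$ and $K$ denoting derivatives. The Gaussian density $\omega$ satisfies $\partial_i\omega+z_i\omega=\sum_{j\ne i}R_{ij}\partial_j\omega$. Integrating in all coordinates except the $i$th gives
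$$K_{ii}+z_iK_i=\sum_{j\ne i}R_{ij}K_{ij}.$$
For $i\ne j$, we have $K_{ij}\ge0$ and $J_{ij}=K_{ij}/(\varphi(z_i)\varphi(z_j))$. Also $J_{ii}=(K_{ii}+z_iK_i)/\varphi(z_i)^2$. With $\alpha_i=a_i/\varphi(z_i)$, it follows that
$$\sum_{i,j}J_{ij}\gamma_{ij}\ge\frac12\sum_{i\ne j}R_{ij}K_{ij}(\alpha_i-\alpha_j)^2\ge0.$$
So $J(\varepsilon\mathbf 1+(1-2\varepsilon)Y)$ is a submartingale for small $\varepsilon>0$. Letting $\varepsilon\to0$ gives
$$\mathbb E\min_jY_j(t)\ge J(p),\qquad t\le T, \tag{14}$$
which proves the lower bound.

For the upper bounds, let $B$ be a Brownian motion with covariance $I-R/\max(1,\lambda(R))$, and put $z_j=\Phi^{-1}(p_j)$. The process $M_j(t)=\Phi\big((z_j-B_j(t))/\sqrt{1-t}\big)$ is an $R$-martingale on $[0,\bar t]$ for every $\bar t<1$. Letting $\bar t\uparrow1$ in Proposition III.2 gives $P^*(R,p)\le\mathbb P[B(1)\le z]$.

If $\lambda(R)<1$, this probability is $J(p)$. Otherwise, a nonnegative Perron eigenvector $w$ of $R$ satisfies $w^TB(1)=0$. For $z\le0$, the event $B(1)\le z$ then forces some coordinate of $B(1)$ to vanish, which has probability zero. ∎

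### E. High-order Stochastic Control Barrier Functions

The lower bounds above apply to every high-order SCBF, and they bound the probability of staying in $\mathcal C$ from below. All the upper bounds come from Proposition III.2. For positive rates, they therefore hold within the class of high-order SCBFs.

**Remark III.9.** Definition II.1 leaves the input free outside $\mathcal D$. Under this convention and for positive rates, the upper bounds also hold for the probability of staying in $\mathcal C$.

To see this, enlarge the cube in (5) to $[-L,1]^m$ and the input set to $[-L,1]$. Choose $\alpha>0$ such that, under $u\equiv0$, the event $\min_jy_j(T-\ell)\le-\alpha$ has probability above $1-v-2\varepsilon$. On this event, apply $u=-L$ during $[T-\ell,T]$, when there is no noise. The negative coordinate stays negative for a time bounded below independently of $L$. Meanwhile $y_{m-1}$ becomes nonpositive within time $1/(\eta L)$ and stays so. For large $L$, the state therefore remains outside $\mathcal D$, and the signal conforms. By linearity, $y_0(T)\le1-\alpha'L<0$ for large $L$, where $\alpha'>0$ does not depend on $L$.

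If the last barrier inequality is imposed outside $\mathcal D$ as well, as in [19], our results for $\mathcal D$ are unchanged, since $u\equiv0$ satisfies it everywhere. We do not claim sharpness for $\mathcal C$ under that convention.

With zero rates, the chain itself forces negative correlation.

**Corollary III.10.** *Consider a high-order SCBF with $m\ge2$ and $k=0$. Suppose a signal conforms for all $t\ge0$ from an initial state with $p\in(0,1)^m$. Then $\lambda(R)\ge1$ for every $R$ that the family obeys, and $q\notin\mathcal S_G$ for every $G$ such that it obeys $R_G$. In particular, it cannot obey $R=0$.*

*Proof.* Otherwise (7) or (14) gives $\mathbb E\min_jY_j(t)\ge\alpha>0$ for all $t$. We have $\mathcal Ab_0=b_1$ and $b_1(X_t)1_{\{t<\tau\}}\ge c_1\min_jY_j(t)$. Dynkin's formula then gives
$$c_0\ge\mathbb E\,b_0(X_{T\wedge\tau})\ge\mathbb E\int_0^{T\wedge\tau}b_1(X_t)\,dt\ge c_1\alpha T$$
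for every $T$, which is impossible. ∎

## IV. EXAMPLES

We evaluate the bounds in closed form in two settings related to the examples of [19].

### A. Example 1

Extend the cruise control model to a platoon of $m+1$ vehicles, each driven by its own independent noise. Let $b_j$ be a bounded barrier function for the headway between vehicles $j$ and $j+1$, depending only on their states. Suppose the barrier inequalities are enforced. Then $\Gamma_{ij}=0$ for $|i-j|\ge2$, even under a centralized controller, so Theorem III.4 applies with $G$ a path.

For a common risk $\bar q<1/4$, recursion (6) gives
$$Z=\frac{r_+^{m+2}-r_-^{m+2}}{r_+-r_-},\qquad r_\pm=\frac{1\pm\sqrt{1-4\bar q}}2.$$
Each $Z_S$ is a product of such positive expressions, so $q\in\mathcal S_G$. For $\bar q=0.01$, we obtain the following values.

| $m$ | Union bound | Theorem III.4 | Product (not a valid guarantee) |
|---|---|---|---|
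| 10 | 0.9000 | 0.9035 | 0.9044 |
| 50 | 0.5000 | 0.6020 | 0.6050 |
| 100 | 0 | 0.3623 | 0.3660 |

Here the guarantee recovers almost all of the gap between the union bound and the product.

### B. Example 2

For $m=2$, Theorem III.4 and Proposition III.8 solve Problem II.4 for every correlation bound. With $p_0=p_1=1/2$, the Gaussian quadrant formula gives
$$P^*(R_\rho,p)=\frac14-\frac{\arcsin\rho}{2\pi},\qquad0\le\rho\le1.$$

For the differential drive model of [19], with speed $v$ and position noise of level $\sigma$, the chain is
$$b_0=9-x^2-y^2,\qquad b_1=-2v(x\cos\theta+y\sin\theta)-2\sigma^2.$$
Then $\Gamma_{01}=-2\sigma^2(b_1+2\sigma^2)<0$ throughout $\mathcal D$, and the correlation is $-1$ whenever the vehicle points at the center. So (2) holds for this pair only with $\rho=1$, the case farthest from the product bound.

## V. CONCLUSION

We studied how the guarantees of several bounded SCBFs combine when only lower bounds on their noise correlations are known. When negative correlation is confined to a graph, the exact worst case is Shearer's bound. When it is allowed for all pairs and a fixed risk is shared equally, the product bound gives way to the union bound at correlations of order $1/\sqrt{\log m}$. Both results remain sharp for high-order SCBFs with positive rates.

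Our extremal systems use state-dependent noise that is degenerate in places and large in others, so better bounds may be possible when the noise intensity is also known. For future work, it would be interesting to find the limit in Theorem III.7 when $\rho^2\log m$ tends to a positive constant, and to determine $P^*(R,p)$ for general $R$ with $\lambda(R)\ge1$.
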